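# A SHORT PROOF OF THE FISCHER–RAMAGE–SILVESTER–WATHEN THEOREM ON MINIMUM RESIDUAL METHODS FOR AUGMENTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Consider an augmented system whose leading block is symmetric positive definite and whose right-hand side has zero second block. Apply a block diagonal preconditioner which reproduces the leading block up to a scale factor, and whose second block is a positive definite matrix or its negative. Fischer, Ramage, Silvester and Wathen proved that, for a natural starting vector and in exact arithmetic, MINRES with the definite preconditioner and full GMRES with the indefinite one generate the same iterates and stagnate at every odd step. We prove this by writing the Krylov subspace as a Cartesian product and minimising a sum of two squares. No orthogonal basis or orthogonal polynomial is needed, and the constraint matrix may have any rank. The same argument shows that the two methods also agree for the zero starting vector, and gives their common residual norm.

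*AMS subject classification:* 65F10, 65F50.

*Key words:* Augmented systems, block diagonal preconditioning, minimum residual methods, Krylov subspaces.

## 1 Introduction.

Least squares problems, constrained optimisation and mixed finite element methods all lead to linear systems

$$
\begin{bmatrix} H & \mathcal B^T\\ \mathcal B & 0\end{bmatrix}
\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}
=\begin{bmatrix}\mathbf f\\ \mathbf 0\end{bmatrix}.
\tag{1.1}
$$

Here $H=LL^T$ is a real symmetric positive definite matrix of order $n$, and $\mathcal B$ is a real $m\times n$ matrix of any rank. Let $M=QQ^T$ be symmetric positive definite of order $m$, and let $\eta>0$. Split preconditioning of (1.1) by $\operatorname{diag}(\eta^{-1}H,\pm M)$ gives

$$
A_\eta^\pm\begin{bmatrix}\bar{\mathbf x}\\ \bar{\mathbf y}\end{bmatrix}=\mathbf b,
\qquad
A_\eta^\pm=\begin{bmatrix}\eta I&B^T\\ \pm B&0\end{bmatrix},
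\qquad
\mathbf b=\begin{bmatrix}\bar{\mathbf f}\\ \mathbf 0\end{bmatrix},
\tag{1.2}
$$

with $B=Q^{-1}\mathcal BL^{-T}$, $\bar{\mathbf f}=L^{-1}\mathbf f$, $\bar{\mathbf x}=\eta^{-1}L^T\mathbf x$ and $\bar{\mathbf y}=Q^T\mathbf y$. The symmetric matrix $A_\eta^+$ can be treated by MINRES [9], and the nonsymmetric matrix $A_\eta^-$ by full GMRES [11]. We assume exact arithmetic throughout.

The main result of Fischer, Ramage, Silvester and Wathen [5, Theorem 3.4 and Corollary 3.5] concerns the starting vector

$$
\hat{\mathbf x}_0=\begin{bmatrix}\eta^{-1}\bar{\mathbf f}\\ \mathbf 0\end{bmatrix}.
\tag{1.3}
$$

It states that, for every $\eta>0$, the iterates of the two methods satisfy

$$
\mathbf x_{2k+1}^+=\mathbf x_{2k}^+=\mathbf x_{2k+1}^-=\mathbf x_{2k}^-,\qquad k=0,1,\dots,
$$

and that the four residuals have the same Euclidean norm.

The proof in [5] has four stages. One induction finds the pattern of the Arnoldi coefficients. A second expresses the associated orthonormal polynomials through the variable $t(t-\eta)$. The kernel polynomial formula for the optimal residual then gives the equality of norms, and a further calculation recovers the iterates. We know of no other published proof of the full statement.

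Several related results are available. As reported in [5], Fischer [3] treats the case $\eta=0$, and Chandra [2] relates SYMMBK for $A_1^+$, with $B$ of full rank, to conjugate gradients on the normal equations. Fischer and Peherstorfer [4] use polynomial mappings to compare convergence rates for pairs of preconditioners. Southworth, Sivas and Rhebergen [13] compare block preconditioned iterations with Schur complement iterations up to constant factors.

Closest to our argument is the classical observation that Lanczos vectors for an augmented matrix alternate between the two blocks if one block of the first vector is zero. This underlies Golub–Kahan bidiagonalisation and LSQR [7, 10, 12], and it is proved for the Arnoldi vectors of $A_\eta^\pm$ in [5, proof of Theorem 3.2]. Such block structure is also exploited by Arioli and Orban [1] for quasi-definite systems and by Montoison and Orban [8] for nonsymmetric ones. The alternation is therefore not our idea. Our contribution is to use it without orthogonalising, and to minimise over the two blocks directly.

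In Section 2 we identify the Krylov subspaces, and in Section 3 we deduce the theorem. These two sections use no result from the literature. Section 4, which is not needed for the main proof, deals with the zero starting vector.

## 2 Krylov subspace properties.

We write $\|\cdot\|$ for the Euclidean norm and

$$
K_j(A,\mathbf r)=\operatorname{span}\{\mathbf r,A\mathbf r,\dots,A^{j-1}\mathbf r\},\qquad K_0(A,\mathbf r)=\{\mathbf 0\}.
$$

Put

$$
S=BB^T,\qquad \mathbf g=B\bar{\mathbf f},\qquad V_k=K_k(S,\mathbf g).
$$

The spaces $V_k$ are nested and lie in $\operatorname{range}(B)$. Since $\ker S=\ker B^T=\operatorname{range}(B)^\perp$, both $S$ and $B^T$ are one-to-one on every $V_k$. In particular, there is a unique minimiser

$$
\mathbf z_k=\arg\min_{\mathbf z\in V_k}\|\mathbf g-S\mathbf z\|.
\tag{2.1}
$$

This is the $k$th MINRES iterate, started from zero, for the normal equations $BB^T\mathbf z=B\bar{\mathbf f}$. It depends on neither $\eta$ nor the sign.

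The starting vector (1.3) has residual

$$
\mathbf r_0^\pm=\mathbf b-A_\eta^\pm\hat{\mathbf x}_0=\mp\frac1\eta\begin{bmatrix}\mathbf 0\\ \mathbf g\end{bmatrix}.
$$

LEMMA 2.1. *If $j\ge0$ and $k=\lfloor j/2\rfloor$, then*

$$
K_j(A_\eta^\pm,\mathbf r_0^\pm)=(B^TV_k)\times V_{j-k}.
$$

PROOF. For $i\ge0$ let

$$
\mathbf d_{2i}=\begin{bmatrix}\mathbf 0\\ S^i\mathbf g\end{bmatrix},\qquad
\mathbf d_{2i+1}=\begin{bmatrix}B^TS^i\mathbf g\\ \mathbf 0\end{bmatrix}.
$$

Then

$$
A_\eta^\pm\mathbf d_{2i}=\mathbf d_{2i+1},\qquad
A_\eta^\pm\mathbf d_{2i+1}=\pm\mathbf d_{2i+2}+\eta\,\mathbf d_{2i+1}.
\tag{2.2}
$$

By induction, $(A_\eta^\pm)^l\mathbf d_0$ is $\mathbf d_l$ or $-\mathbf d_l$ plus a combination of $\mathbf d_0,\dots,\mathbf d_{l-1}$. Hence the Krylov subspace is spanned by $\mathbf d_0,\dots,\mathbf d_{j-1}$. Of these vectors, the $k$ with odd index span $(B^TV_k)\times\{\mathbf 0\}$, and the $j-k$ with even index span $\{\mathbf 0\}\times V_{j-k}$. □

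## 3 Equivalence of the minimum residual methods.

The $j$th iterate $\mathbf x_j^\pm$ of MINRES (plus sign) or GMRES (minus sign) is defined by minimising $\|\mathbf b-A_\eta^\pm\hat{\mathbf x}\|$ over

$$
\hat{\mathbf x}\in\hat{\mathbf x}_0+K_j(A_\eta^\pm,\mathbf r_0^\pm).
$$

We denote its residual by $\mathbf r_j^\pm$. The matrix $A_\eta^\pm$ may be singular, so uniqueness of the minimiser is part of the following statement.

THEOREM 3.1. *Let $B$ be any real $m\times n$ matrix, let $\bar{\mathbf f}\in\mathbf R^n$ and $\eta>0$, and take the starting vector (1.3). For every $j\ge0$ and either sign, the $j$th minimum residual iterate for (1.2) is unique. With $k=\lfloor j/2\rfloor$, it is given by*

$$
\mathbf x_j^\pm=\begin{bmatrix}\eta^{-1}(\bar{\mathbf f}-B^T\mathbf z_k)\\ \mathbf z_k\end{bmatrix},
\qquad
\mathbf r_j^\pm=\mp\frac1\eta\begin{bmatrix}\mathbf 0\\ \mathbf g-S\mathbf z_k\end{bmatrix}.
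\tag{3.1}
$$

PROOF. By Lemma 2.1, the admissible vectors are exactly

$$
\hat{\mathbf x}=\begin{bmatrix}\eta^{-1}(\bar{\mathbf f}-B^T\mathbf u)\\ \mathbf v\end{bmatrix},
\qquad \mathbf u\in V_k,\quad \mathbf v\in V_{j-k}.
$$

The residual of $\hat{\mathbf x}$ has blocks $B^T(\mathbf u-\mathbf v)$ and $\mp\eta^{-1}(\mathbf g-S\mathbf u)$, so

$$
\|\mathbf b-A_\eta^\pm\hat{\mathbf x}\|^2=\|B^T(\mathbf u-\mathbf v)\|^2+\eta^{-2}\|\mathbf g-S\mathbf u\|^2.
\tag{3.2}
$$

The second term is least precisely when $\mathbf u=\mathbf z_k$. The first vanishes precisely when $\mathbf v=\mathbf u$, which is admissible because $V_k\subseteq V_{j-k}$. Thus $\mathbf u=\mathbf v=\mathbf z_k$ is the unique minimiser. □

COROLLARY 3.2 (Fischer, Ramage, Silvester and Wathen). *Under the assumptions of Theorem 3.1, for $k=0,1,\dots$,*

$$
\mathbf x_{2k+1}^+=\mathbf x_{2k}^+=\mathbf x_{2k+1}^-=\mathbf x_{2k}^-
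$$

*and*

$$
\|\mathbf r_{2k+1}^+\|=\|\mathbf r_{2k}^+\|=\|\mathbf r_{2k+1}^-\|=\|\mathbf r_{2k}^-\|=\eta^{-1}\|\mathbf g-S\mathbf z_k\|.
$$

PROOF. In (3.1), the iterate and the norm of the residual do not involve the sign, and they involve $j$ only through $\lfloor j/2\rfloor$. □

This is the whole of Theorem 3.4 and Corollary 3.5 of [5]. Formula (3.1) is the relation to the normal equations which is obtained in [5, Section 4] as a further consequence. It also shows that, when $\mathbf g\neq\mathbf 0$, the relative residual norms do not depend on $\eta$. The vectors $\mathbf d_l$ were never required to be independent, so steps at or beyond termination need no separate treatment.

The reason for each assertion can be read from (3.2). The sign disappears because it multiplies a whole block of the residual. An odd step enlarges only the space available to $\mathbf v$, and this gains nothing because the one term containing $\mathbf v$ is already zero.

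## 4 The zero starting vector.

For practical computation, the authors of [5] recommend starting from zero. They remark without proof that the two residual norms still agree in this case. We now prove this, together with equality of the iterates and a formula for the norm. Let

$$
\phi_l=\min_{\mathbf y\in V_l}\|\bar{\mathbf f}-B^T\mathbf y\|,\qquad
\rho_k=\|\mathbf g-S\mathbf z_k\|.
$$

These are the quantities minimised by LSQR [10] and LSMR [6], respectively, for the problem $\min\|B^T\mathbf y-\bar{\mathbf f}\|$.

THEOREM 4.1. *Let $B$, $\bar{\mathbf f}$ and $\eta$ be as in Theorem 3.1, and start both methods from zero. Then their iterates are unique and coincide at every step. For $j\ge1$, with $k=\lfloor (j-1)/2\rfloor$ and $l=\lfloor j/2\rfloor$,*

$$
\|\mathbf r_j^+\|^2=\|\mathbf r_j^-\|^2=\frac{\phi_l^2\rho_k^2}{\eta^2\phi_l^2+\rho_k^2},
\tag{4.1}
$$

*where the quotient is read as zero if $\phi_l=\rho_k=0$.*

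PROOF. Let $j\ge1$. Since $A_\eta^\pm\mathbf b=\eta\mathbf b\pm\mathbf d_0$, we have

$$
K_j(A_\eta^\pm,\mathbf b)=\operatorname{span}\{\mathbf b\}+K_{j-1}(A_\eta^\pm,\mathbf d_0).
$$

By Lemma 2.1, the admissible vectors for either sign are therefore

$$
\hat{\mathbf x}=\begin{bmatrix}\eta^{-1}(\alpha\bar{\mathbf f}-B^T\mathbf u)\\ \mathbf v\end{bmatrix},
\qquad \alpha\in\mathbf R,\quad\mathbf u\in V_k,\quad\mathbf v\in V_l,
$$

and

$$
\|\mathbf b-A_\eta^\pm\hat{\mathbf x}\|^2
=\|(1-\alpha)\bar{\mathbf f}-B^T(\mathbf v-\mathbf u)\|^2+\eta^{-2}\|\alpha\mathbf g-S\mathbf u\|^2.
\tag{4.2}
$$

The two methods thus minimise the same function over the same space.

The minimiser is unique because $A_\eta^\pm$ is one-to-one on $\mathbf R^n\times\operatorname{range}(B)$, which contains this space. Indeed, $\eta\mathbf p+B^T\mathbf q=\mathbf 0$ and $B\mathbf p=\mathbf 0$ imply $S\mathbf q=\mathbf 0$. For $\mathbf q\in\operatorname{range}(B)$ this gives $\mathbf q=\mathbf 0$, and then $\mathbf p=\mathbf 0$.

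Finally, $V_k\subseteq V_l$, so $\mathbf u$ and $\mathbf v-\mathbf u$ range independently over $V_k$ and $V_l$. For fixed $\alpha$, the minimum of (4.2) is therefore

$$
(1-\alpha)^2\phi_l^2+\alpha^2\eta^{-2}\rho_k^2.
$$

Minimising over $\alpha$ gives (4.1). □

## 5 Summary.

For the preconditioned system (1.2) with starting vector (1.3), the Krylov subspace is a product of two spaces which depend on neither $\eta$ nor the sign of the preconditioner. On this product, the squared residual norm is a sum of two terms. One can be made zero, and the other is a multiple of the squared residual norm for the normal equations. In exact arithmetic, this one identity gives the equivalence of MINRES and full GMRES, their stagnation at odd steps, and the iterates themselves. With one extra scalar unknown, it also gives the equivalence for the zero starting vector.
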